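# A short proof of the hierarchy theorem for frequency prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency algorithm watches several distinct functions at once and must eventually predict the next values of a prescribed number of them. Balodis, Kucevalovs and Freivalds showed that for every $k\ge 1$ some class of total recursive functions is $(n,n+k)$-predictable for all $n\ge 1$ and $(n,n+k-1)$-predictable for no $n\ge 1$. Their proof combines a priority construction with Smullyan's multiple recursion theorem. We prove the same theorem without either tool. Both are replaced by the choice of a finite input beyond which as few outputs as possible can ever answer.

## 1 Introduction

An algorithm that cannot solve every instance of a problem may still solve a guaranteed share of every collection of instances. Rose [11] formalized this as frequency computation: given $n$ distinct arguments, a deterministic algorithm must return $n$ values, of which at least $m$ are right. Trakhtenbrot [14] showed that only recursive functions can be computed in this way when $2m>n$.

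Inductive inference, which goes back to Gold [6], asks what can be learned about a function from its initial segments. One may try to find a program for the function or, as Bārzdiņš and Freivalds did [3], to predict its next value. Finite learning of programs for $m$ out of $n$ distinct functions was studied by Kinber, Smith, Velauthapillai and Wiehagen [8] and by Kummer and Stephan [9].

Balodis, Kucevalovs and Freivalds [1] introduced the frequency version of prediction. Their main result [1, Theorem 3] says that each additional input on which failure is allowed makes more classes of total recursive functions predictable. Their proof, the only earlier one known to us, builds the separating class in blocks of $k$ functions. Each block defeats one algorithm and carries programs for all earlier blocks. The difficult part is the construction of a single block. It uses a priority ordering of the $k$ functions, an interleaved schedule of simulations, a $k$-fold form of Smullyan's recursion theorem [13], and a final completion of the functions that have remained partial.

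We keep the blocks and the coding of programs from [1], and with them the argument for predictability. What we change is the construction of a block, which becomes Lemma 1 below. The proof is self-contained.

The technique of Lemma 1 is classical. It is the finite extension argument behind generic sets [7], and it resembles the locking sequence argument of Blum and Blum [4]. For $k=1$ the lemma is essentially the fact that no algorithm predicts all total recursive functions in the limit (see Bārzdiņš [2] and Podnieks [10]). For larger $k$ it is close to the limitations of finite teams of learners found by Smith [12] and Daley [5]. Our contribution is the observation that this elementary argument suffices for the whole hierarchy.

We now put the model of [1] into symbols. Let $N=\{0,1,2,\dots\}$, let $\varphi$ be a Gödel numbering of the partial recursive functions, and let $\langle\cdots\rangle$ be an effective one-to-one coding of finite sequences by natural numbers. A *table* is a finite nonempty matrix of natural numbers. A table $\tau$ *extends* a table $\sigma$ if it is obtained from $\sigma$ by appending zero or more columns. For a tuple $\mathbf f=(f_1,\dots,f_n)$ of total functions $N\to N$, we write $\mathbf f[t]$ for the table whose $j$-th row is $f_j(0),\dots,f_j(t)$.

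**Definition 1.** *A frequency algorithm with $n$ inputs is a tuple $F=(F_1,\dots,F_n)$ of partial recursive functions from tables with $n$ rows to $N$. It succeeds at input $j$ of $\mathbf f$ if, for all but finitely many $t$, the value $F_j(\mathbf f[t])$ is defined and equals $f_j(t+1)$.*

Thus every output sees all the inputs, and each output may answer at its own time or not at all.

**Definition 2.** *A class $U$ of total functions is $(m,n)$-predictable if some frequency algorithm with $n$ inputs succeeds at $m$ or more inputs of every $n$-tuple of pairwise distinct members of $U$.*

## 2 Results

**Theorem 1** ([1, Theorem 3])**.** *For every $k\ge 1$ there is a class $U_k$ of total recursive functions such that, for every $n\ge 1$:*

*1) $U_k$ is $(n,n+k)$-predictable;*

*2) $U_k$ is not $(n,n+k-1)$-predictable.*

To refute a prediction, we wait for it and then choose another value. The only obstacle is that the prediction may never come. We therefore begin by passing to a table that silences, forever, as many outputs as possible. These outputs have already failed. None of the others can be silenced, so it is always safe to wait for them.

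**Lemma 1.** *Let $P$ be a frequency algorithm with $k$ inputs, and let $c_1,\dots,c_k\in N$. There are total recursive functions $f_1,\dots,f_k$ with $f_j(0)=c_j$ such that $P$ succeeds at no input of $\mathbf f=(f_1,\dots,f_k)$.*

**Proof.** For a table $\sigma$ with $k$ rows, put

$$L(\sigma)=\{\,j : P_j \text{ is defined on some extension of } \sigma\,\}.$$

Among the tables with first column $(c_1,\dots,c_k)$, fix a table $\sigma$ for which $L=L(\sigma)$ has the fewest elements. If $\tau$ extends $\sigma$, then $L(\tau)\subseteq L$, and so $L(\tau)=L$ by minimality.

Starting from $\sigma$, repeat the following round forever.

1. Append a column of zeros.
2. For each $j\in L$ in turn, dovetail the computations of $P_j$ on all extensions of the current table until one of them halts, say on $\tau$. Replace the current table by $\tau$, and append a column with all entries equal to $P_j(\tau)+1$.

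Every search ends, because the current table $\rho$ extends $\sigma$ and hence $j\in L=L(\rho)$. The procedure needs only the finite data $\sigma$ and $L$, and the table grows in every round. Its rows therefore define total recursive functions $f_1,\dots,f_k$ with $f_j(0)=c_j$.

If $j\in L$, each round provides a new $t$ with $f_j(t+1)=P_j(\mathbf f[t])+1$. If $j\notin L$, then $P_j(\mathbf f[t])$ is undefined for all large $t$. In both cases $P$ does not succeed at input $j$. □

**Proof of Theorem 1.** We define total recursive functions $g_0,g_1,\dots$ and programs $p_0,p_1,\dots$ with $\varphi_{p_i}=g_i$, one block at a time. Block $a$ consists of the $k$ functions $g_i$ with $ak\le i<(a+1)k$, and their first values will be

$$g_i(0)=\langle i,p_0,\dots,p_{ak-1}\rangle. \tag{1}$$

For $a=0$ the list of programs is empty. By (1) the functions $g_i$ are pairwise distinct. We take $U_k=\{g_0,g_1,\dots\}$.

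*Construction of block $a$.* Let $(e,r)$ be the pair with Cantor number $a=\frac12(e+r)(e+r+1)+r$. Let $F$ be the frequency algorithm with $k+r$ inputs given by program $e$, that is, $F_j(\sigma)=\varphi_e(\langle j,\sigma\rangle)$. Every algorithm with at least $k$ inputs arises in this way for some $a$.

Since $r\le a\le ak$, the functions $g_0,\dots,g_{r-1}$ are already defined. Feed them to the last $r$ inputs of $F$ and ignore the last $r$ outputs. As these functions are total recursive, what remains is a frequency algorithm $P$ with $k$ inputs. Apply Lemma 1 to $P$ with the first values (1). Take the resulting functions as block $a$, and choose any programs for them. Then $F$ succeeds at none of the first $k$ inputs of

$$(g_{ak},\dots,g_{ak+k-1},\;g_0,\dots,g_{r-1}). \tag{2}$$

*Part 1.* Suppose that $n+k$ distinct members of $U_k$ are given, and let $a$ be the highest block represented among them. By (1), the first column of the input table reveals the subscript $i$ of each given function, as well as the list $p_0,\dots,p_{ak-1}$. Predict $\varphi_{p_i}(t+1)$ for $g_i(t+1)$ if $i<ak$, and predict $0$ otherwise. Every prediction for a function outside block $a$ is correct. At most $k$ of the given functions lie in block $a$, so the algorithm succeeds at $n$ or more inputs.

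*Part 2.* Any algorithm $F$ with $n+k-1$ inputs is treated at some block, with $r=n-1$. The corresponding tuple (2) consists of distinct members of $U_k$, and $F$ succeeds at no more than $r=n-1$ of its inputs. □

**Corollary 1.** *For every $n\ge 1$, the families of $(n,n)$-, $(n,n+1)$-, $(n,n+2)$-, … predictable classes of total recursive functions form a strictly increasing chain.*

**Proof.** The inclusions hold because an algorithm can ignore an additional input. The classes $U_1,U_2,\dots$ show that they are strict. □

**Remark.** The choice of $\sigma$ and $L$ in Lemma 1 is not effective. This does no harm, because the theorem requires each member of $U_k$ to be recursive but does not require an effective list of the members. Indeed, as noted in [1], such a list would make $U_k$ predictable. In [1] the noneffective step comes last, after a construction that must run without knowing which outputs will fall silent. Taking that step first removes the need for priorities. No recursion theorem is needed either, since (1) mentions only programs for blocks that are already finished.
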